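# Stochastic lot sizing for a warm/cold process: a constant-factor policy and the limits of forecasts

Claude

*Autonomous unpublished manuscript*

We study capacitated lot sizing with backlogging for a process that stays *warm* only if its output reaches a threshold. Demand is exogenous, has finite support, may be arbitrarily correlated, and is accessed through a conditional simulator. The cold setup cost $K$ and the unit warming cost are constant, and unit production costs are non-increasing. The warm setup cost is proportional to capacity and at most $k\le K$. We give a policy with expected cost at most $(9+\varepsilon)(1+k/K)\,\mathrm{OPT}+\delta$ for $0<\delta\le K$. For fixed $\varepsilon$, its expected running time is polynomial in the horizon $N$ and in the ratio of a bound on costs to $\delta$. We also show that no rule driven by demand forecasts alone has a bounded ratio, even with stationary costs and independent demands, some of which are announced in advance. Such rules include the usual rolling-horizon heuristics and cost-balancing policies. When the threshold equals a constant capacity, a simple forecast-based rule has ratio $4(1+k/K)$.

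## 1. Introduction

A furnace that has cooled is expensive to restart, and it can be kept hot only by running it at some minimum rate. Its operator therefore makes two linked decisions: how much to produce, and whether to keep the process alive for the next period. Uncertain demand tightens the link. In an ordinary inventory system, safety stock that proves unnecessary is worked off by producing less. In a warm/cold process, producing less may cost a new setup. The price of safety stock then depends on whether the process would soon have been shut down anyway.

Toy and Berk (2006) formulated the warm/cold problem for known demands. They described the optimal production series and gave a polynomial algorithm for zero warm setup costs. Their model is related to lot sizing with start-up costs (Karmarkar *et al.*, 1987) and to discrete lot sizing (Fleischmann, 1990). They closed by asking for good forward heuristics and by raising the question of robustness to uncertain demand. Later work added lost sales (Berk *et al.*, 2008) and compared forward heuristics numerically on a rolling horizon (Toy and Berk, 2013). We ask whether such a process can be run efficiently, under general uncertainty, at a cost provably comparable to the optimum.

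The closest results concern processes with no warm state. For correlated and evolving demands, Levi *et al.* (2007) introduced marginal cost accounting and obtained a factor of 2 without setup costs. Levi *et al.* (2008) retained this factor under capacity limits. With setup costs, Levi and Shi (2013) obtained a factor of 3 without capacities, and Shi *et al.* (2014) a factor of 4 with them. These policies use only the conditional distribution of future demand. Their constants are better than ours in the cases they cover, but their setup costs do not depend on earlier output. We know of no earlier constant guarantee for a warm/cold process under general demand.

A second line of work treats multistage problems given by a simulator. The algorithms of Swamy and Shmoys (2012) are polynomial for a fixed number of stages. Cetin *et al.* (2025) and Zhang and Jaillet (2025) evaluate gradient methods recursively, only at the histories that are needed, for packing and convex problems. We share that viewpoint, but our problem is not convex. Our recursion adapts the local simulation of random greedy algorithms (Nguyen and Onak, 2008; Yoshida *et al.*, 2009). Our running-time proof is in the spirit of the potential argument of Dalirrooyfard *et al.* (2026). Those analyses concern symmetric conflicts, whereas setups create one-sided conflicts between time intervals. Bounding the cost of a cover by a greedily built packing goes back to Bar-Yehuda and Even (1981).

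Under the assumptions of Section 2, we:

(i) show that a simple forward rule can follow any corridor for cumulative production, and that each of its production runs is explained by three corridor bounds;

(ii) construct the corridor by simulation, which gives the factor $(9+\varepsilon)(1+k/K)$ up to an additive error $\delta$, in time polynomial in $N$ and the relative cost scale for fixed $\varepsilon$; and

(iii) show, for constant capacity and threshold, that forecasts suffice for a factor of $4(1+k/K)$ when the two are equal, but can lose a factor of $\Omega(\log\log N/\log\log\log N)$ when the threshold is half the capacity.

Section 2 states the model, Section 3 the structural results, and Section 4 the algorithm and the lower bound. The Appendices contain the hard instances, the implementation and all proofs.

## 2. Model: Assumptions and formulation

There are $N$ periods and finitely many scenarios $\sigma$, with probabilities $P(\sigma)>0$. A scenario specifies demands $D_t\ge0$, capacities $R_t$, thresholds $0<Q_t\le R_t$, and the information that arrives in each period. The *history* at $t$ is the information available when the production quantity $x_t\in[0,R_t]$ is chosen. It includes all earlier histories, $R_t$ and $Q_t$, and it is not affected by production. The demand $D_t$ may be revealed before or after $x_t$ is chosen.

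Let $P_t(\cdot\mid\sigma)$ be the law of the scenario given the history of $\sigma$ at $t$. A *simulator* draws a scenario from $P_t(\cdot\mid\sigma)$ when given that history. Simulator calls, arithmetic operations and standard random variates each count as one step. The number of scenarios does not enter our bounds.

Write $X_t=\sum_{i\le t}x_i$ and $S_t=\sum_{i\le t}D_i$, and let $R_{t,s}=\sum_{t<i\le s}R_i$ and $Q_{t,s}=\sum_{t<i\le s}Q_i$. Initial inventory is zero. Unlike Toy and Berk (2006), we allow backlogging. Period $t$ costs

$$c_tx_t+h_t(X_t-S_t)^++b_t(S_t-X_t)^+,$$

where $h_t,b_t\ge0$ and $c_1\ge\dots\ge c_N\ge c_{N+1}=0$. If $x_t>0$, there is also a setup cost of

$$\begin{cases}K&\text{if }t=1\text{ or }x_{t-1}<Q_{t-1}\quad\text{(cold)},\\ k_t+\omega(R_{t-1}-x_{t-1})&\text{otherwise}\quad\text{(warm)}.\end{cases}$$

Here $K>0$ and $\omega\ge0$. We assume $k_t=\gamma R_{t-1}$ for a constant $\gamma\ge0$, with $\gamma R_t\le k\le K$ for all $t$. This covers zero warm setup costs with arbitrary capacities, and a constant warm setup cost with a constant capacity. We also assume $\gamma R_t+\omega(R_t-Q_t)\le K$. Thus the threshold is at least the indifference point of Toy and Berk, and no setup costs more than $K$.

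A policy chooses $x_t$ from the history at $t$, and $\mathrm{OPT}$ is the least expected cost of a policy. Costs are lower semicontinuous, so a deterministic optimal policy exists. We are given a number $\Gamma\ge K$ such that, in every scenario,

$$\sum_t\big[(c_t+\gamma)R_t+h_tR_{0,t}+b_tS_t\big]\le\Gamma .$$

No plan then costs more than $(N+1)\Gamma$.

## 3. Structural results

We first separate the cost of producing too much from the cost of producing too little. Define

$$H_t(X)=h_t(X-S_t)^++(c_t-c_{t+1})X+\gamma X\,\mathbf 1\{t=N\},$$

$$B_t(X)=b_t\big[(S_t-X)^+-(S_t-R_{0,t})^+\big].$$

On $[0,R_{0,t}]$, the function $H_t$ is non-decreasing with $H_t(0)=0$, and $B_t$ is non-increasing with $B_t(R_{0,t})=0$. Let $C_0=\sum_tb_t(S_t-R_{0,t})^+$ be the backlog cost that no plan avoids. Then

$$\text{total cost}=C_0+\sum_t[H_t(X_t)+B_t(X_t)]+(\text{setup costs}-\gamma X_N).\tag{1}$$

A *production series* is a maximal set of consecutive production periods linked by warm setups. For a given plan, put $\varphi_t=K$ in the last period of a series and $\varphi_t=(\gamma+\omega)(R_t-x_t)$ in its other periods. Put $\varphi_t=0$ elsewhere, including $t=N+1$.

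**Proposition 1.** *An optimal policy satisfies*

$$E\sum_t[H_t(X_t)+B_t(X_t)+\varphi_t]\le Z:=(1+k/K)\,\mathrm{OPT}-EC_0 .$$

**Proof.** See Appendix C. ∎

Next we cut $H_t$ and $B_t$ into small pieces. Fix a positive integer $n$. Each scenario has the following *targets*, for every period $s$ and integer $j\ge1$.

- If $j\Gamma/n<H_s(R_{0,s})$, there is a *ceiling* $H_s(X_s)\le j\Gamma/n$. It has the form $X_s\le z$ with $z\ge0$.
- If $j\Gamma/n<B_s(0)$, there is a *floor* $B_s(X_s)\le j\Gamma/n$. It has the form $X_s\ge z$ with $z\le R_{0,s}$.

A scenario has at most $n$ targets. We add blank targets, which are never missed, to make exactly $n$. If a plan misses $v$ targets of its scenario, then

$$v\Gamma/n\le\sum_t[H_t(X_t)+B_t(X_t)]\le(v+2N)\Gamma/n.\tag{2}$$

Let $\sigma_p$ be the scenario of target $p$. For $0\le t\le s$, the *level* of $p$ is $z_t(p)=z$ for a ceiling and $z_t(p)=z-R_{t,s}(\sigma_p)$ for a floor. For $t>s$ the level is $+\infty$ for a ceiling and $-\infty$ for a floor. Meeting a ceiling requires $X_t\le z_t(p)$ for all $t$, and meeting a floor requires $X_t\ge z_t(p)$.

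Let $W=K/(\gamma+\omega)$, with $W=\infty$ if $\gamma+\omega=0$, and define

$$L(t,s)=\max\{Q_{t,s},\ R_{t,s}-W\}.$$

A plan that produces less than $L(t,s)$ in periods $t+1,\dots,s$ either falls below a threshold or leaves more than $W$ units of capacity unused.

**Definition 1.** A *conflict* consists of a base scenario $\sigma$ and targets $p_i$ attached to periods $t_i$, where $\sigma_{p_i}$ and $\sigma$ have the same history at $t_i$. There are two kinds.

(i) A *direct conflict* has a ceiling $p_1$, a floor $p_2$ and $1\le t_1=t_2\le N$, with $z_{t_1}(p_1)<z_{t_2}(p_2)$.

(ii) A *setup conflict* has $0\le t_1<t_2<t_3\le N+1$, ceilings $p_1,p_3$ and a floor $p_2$, with

$$z_{t_1}(p_1)<z_{t_2}(p_2),\qquad z_{t_2}(p_2)+L(t_2,t_3)>z_{t_3}(p_3).$$

Here $L$ is evaluated in $\sigma$. If $t_1=0$, we omit $p_1$ and use the level $0$. If $t_3=N+1$, we omit $p_3$ and the second inequality. The *window* of the conflict is $\{t_1+1,\dots,t_3\}$.

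The first inequality forces the process to run. The second prevents it from continuing cheaply.

**Lemma 1.** *For every deterministic policy and every conflict, either some $p_i$ is missed in its own scenario, or the conflict is a setup conflict and the sum of $\varphi_t(\sigma)$ over its window is at least $K$.*

**Proof.** See Appendix C. ∎

The converse is algorithmic. Suppose that in period $t$ we are handed a *corridor* with ends $\ell_t\in[-\infty,\infty)$ and $u_t\in[0,\infty]$. The following *corridor rule* starts with no run open.

1. If no run is open and $\ell_t\le X_{t-1}$, produce nothing.
2. If no run is open and $\ell_t>X_{t-1}$, open a run at $\tau=t$ and set $X_t=\min\{\ell_t,X_{t-1}+R_t\}$.
3. If a run has been open since $\tau<t$, compute
$$\hat X_t=\max\big\{X_{t-1}+Q_t,\ \ X_\tau+R_{\tau,t}-W,\ \ \min\{\ell_t,X_{t-1}+R_t\}\big\}.\tag{3}$$
If $\hat X_t\le u_t$, set $X_t=\hat X_t$. Otherwise set $X_t=\max\{X_{t-1},u_t\}$ and close the run.

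For example, with $R_t=10$, $Q_t=7$, $W=5$, $\ell_t=4t$ and $u_t=33$, the first five lots are $4,7,8,10,4$. Threshold production, then an intermediate lot, then capacity production is also the pattern of the optimal deterministic series of Toy and Berk (2006).

**Theorem 1.** (*Corridor theorem.*) *The corridor rule is always feasible. Put $u_0=0$. If $\ell_t\le u_t$ for all $t\ge1$, then:*

(i) *Setup costs minus $\gamma X_N$ are at most $3K$ times the number of runs.*

(ii) *Every missed ceiling $p$ has $z_t(p)<u_t$ for some $t\ge1$, and every missed floor has $z_t(p)>\ell_t$ for some $t\ge1$.*

(iii) *Each run has periods $0\le t_1<t_2<t_3\le N+1$ such that $u_{t_1}<\ell_{t_2}$, and either $t_3=N+1$ or $\ell_{t_2}+L(t_2,t_3)>u_{t_3}$. The windows $\{t_1+1,\dots,t_3\}$ of different runs are disjoint.*

**Proof.** See Appendix C. ∎

### 3.1. *A digression: no undertime*

Let the capacity $R$ and the threshold $Q$ be constant. The *forecast* at $t$ is the conditional joint law of $(D_1,\dots,D_N)$ given the history at $t$. A *forecast-based rule* chooses $x_t$ from the problem parameters, the forecasts received so far and its own random bits. Its computing power is unlimited. This class contains the cost-balancing policies of Section 1, as well as every deterministic algorithm applied to point forecasts on a rolling horizon.

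When $Q=R$, such a rule suffices. Regard period $t$ as the time interval $[t-1,t)$, during which the process either produces at rate $R$ or idles. Let $X(s)$ be cumulative output and $U(s)=Rs-X(s)$ cumulative unused capacity. Following Levi *et al.* (2007, 2008), price output and unused capacity in period $t$ at

$$\alpha_t(X)=\sum_{i\ge t}H_i'(X),\qquad\zeta_t(U)=-\sum_{i\ge t}B_i'(Ri-U).$$

The *switching rule* starts idle. It accumulates the conditional expectation of the applicable price, given the current history, and changes mode whenever the amount accumulated since the last change reaches $K$. It carries out this calculation at the start of each period, and $x_t$ is the resulting output.

**Theorem 2.** *If $Q_t=R_t=R$ for all $t$, the switching rule has expected cost at most $4(1+k/K)\,\mathrm{OPT}$.*

**Proof.** See Appendix C. ∎

## 4. Computational results

### 4.1. *Solution algorithm*

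In the general case we must decide which targets the corridor should protect. We give up targets as they are used by a fractional packing of conflicts. The packing is far too large to write down, so we sample from it.

Scale costs so that $\Gamma=1$. Given $0<\varepsilon\le1$ and $0<\delta\le K$, set

$$n=M=\lceil 8N/\delta\rceil,\qquad \eta=\frac{\delta}{8(N+1)^2M},\qquad G=(N+1)^3,$$

$$\Lambda=\frac{12}{\varepsilon}\ln\frac{G}{\eta^3},\qquad\beta=\frac{2\Lambda}{K},\qquad \Theta=\frac{2(e^\Lambda-1)}{\beta G}.$$

There are at most $G$ *patterns*, that is, choices of the periods $t_i$ in Definition 1. Define two probability distributions on targets, and a weight for each conflict $e$ with base $\sigma$:

$$w_p=\frac{P(\sigma_p)}n,\qquad\nu_t(p\mid\sigma)=\frac{P_t(\sigma_p\mid\sigma)}n,\qquad\lambda_e=P(\sigma)\prod_i\nu_{t_i}(p_i\mid\sigma).$$

The conflicts with base $\sigma$ have total weight at most $GP(\sigma)$.

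A *slot* is a pair $(\sigma,t)$ with $1\le t\le N+1$. A *resource* is a target or a slot. Each conflict has a list of resources: its targets and, for a setup conflict, the slots $(\sigma,t)$ of its window. We use $e$ for this list too. A target may occur twice in a list, and all sums and products count multiplicities.

Each resource makes *proposals* according to Poisson processes in an artificial time $\theta$.

- For each occurrence of a target $p$ in a conflict $e$, the target proposes the list $e$ with that occurrence removed, at rate $\lambda_e/w_p$.
- For each setup conflict $e$ with base $\sigma$ and $t_3=t$, the slot $(\sigma,t)$ proposes the whole list $e$, at rate $\beta\lambda_e/P(\sigma)$.

> **Test**$(A,\theta)$. Generate fresh independent proposals on $[0,\theta)$ for every entry of the list $A$. Examine them in chronological order. For a proposal of $A'$ at time $\theta'$, call Test$(A',\theta')$. If that call passes, stop and *fail*. If no such call passes, *pass*.

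Informally, a successful conflict uses up its targets and blocks the last slot of its window. Let $a_A(\theta)$ be the probability of passing, and write $a_r$ for a list with the single entry $r$. Define

$$m_e=\lambda_e\int_0^\Theta a_e(\theta)\,d\theta,\qquad m=\sum_em_e,\qquad\rho_r(\theta)=\sum_{e\ni r}\lambda_ea_e(\theta).$$

**Lemma 2.** *Test terminates almost surely, and $a_A=\prod_{r\in A}a_r$. Moreover:*

(i) *For every target $p$, $\ \sum_{e\ni p}m_e=w_p(1-a_p(\Theta))$.*

(ii) *For every slot $r=(\sigma,t)$, $\ \rho_r(\theta)\le GP(\sigma)/(1+\beta G\theta/2)$.*

(iii) *$m\le Z$.*

**Proof.** See Appendix C. ∎

Without the early stop, the recursion could have size exponential in $\Theta$. With it, the average size is polynomial.

**Lemma 3.** *If $p$ is drawn from $w$, the expected number of calls in Test$(p,\Theta)$, including the first, is at most*

$$1+3G\Theta+\tfrac32(9+\beta)G^2\Theta^2e^{2\Lambda}.$$

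**Proof.** See Appendix C. ∎

The *sampled corridor policy* acts as follows in period $t$.

1. Using the observed history, draw $M$ independent targets from $\nu_t$. Retain those for which an independent Test$(p,\Theta)$ passes.
2. Let $\ell_t$ be the largest level $z_t$ of a retained floor, or $-\infty$ if there is none. Let $u_t$ be the smallest level of a retained ceiling, or $+\infty$ if there is none.
3. Apply the corridor rule.

**Theorem 3.** (*Constant-factor theorem.*) *Under the assumptions of Section 2, for $0<\varepsilon\le1$ and $0<\delta\le K$, the sampled corridor policy has expected cost at most*

$$(9+\varepsilon)(1+k/K)\,\mathrm{OPT}+\delta .$$

*Its expected running time over the whole horizon is $(2N\Gamma/\delta)^{O(1/\varepsilon)}$. Both expectations are over the scenario and the random choices of the policy.*

**Proof.** See Appendix C. ∎

The factor is $9+\varepsilon$ for zero warm setup costs and never exceeds $18+2\varepsilon$. Any known positive lower bound on $\mathrm{OPT}$ makes the guarantee purely multiplicative. For instance, if $\mathrm{OPT}\ge K$, take $\delta=\varepsilon K$.

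### 4.2. *Managerial implications: what forecasts leave out*

The recursion uses more than the current forecast. By sampling from future histories, it uses the times at which uncertainty will be resolved. With an undertime option, some information beyond forecasts is indispensable.

**Theorem 4.** (*Forecast theorem.*) *For every integer $d\ge2$ there is a finite family of instances with $\ln\ln N=O(d\ln d)$ such that every forecast-based rule, even a randomized one, has expected cost at least $(d/48)\,\mathrm{OPT}$ on one of them. The instances share stationary costs with $k=\omega=0$, a constant capacity $R=2Q$, and one distribution of independent demands. They differ only in which demands are revealed before production in their period.*

**Proof.** See Appendices A and C. ∎

Hence the worst-case ratio of every forecast-based rule is $\Omega(\log\log N/\log\log\log N)$ along these horizons. The growth is slow, but it rules out any extension of the constant guarantees of Section 1 by a rule of the same kind. In these instances $\Gamma/K$ is polynomial in $N$ and $\mathrm{OPT}\ge K$, so Theorem 3 gives a constant ratio in expected polynomial time.

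## 5. Conclusions and future work

Under the assumptions of Section 2, a warm/cold process can be run within a constant factor of the optimum, up to a chosen additive error, without enumerating its scenarios. Forecasts suffice when only full production keeps the process warm, and they do not suffice in general.

The exponent in Theorem 3 is large, and we make no claim of practical speed. It remains open whether the factor can approach 1, and whether it stays bounded when $K$ and $\omega$ vary freely over time. The best ratio attainable by forecast-based rules is also unknown.

## References

Bar-Yehuda, R. and Even, S. (1981) A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, **2**, 198–203.

Berk, E., Toy, A.Ö. and Hazır, Ö. (2008) Single item lot-sizing problem for a warm/cold process with immediate lost sales. *European Journal of Operational Research*, **187**, 1251–1267.

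Cetin, S., Chen, Y. and Goldberg, D.A. (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Dalirrooyfard, M., Makarychev, K. and Mitrović, S. (2026) A simple average-case analysis of recursive randomized greedy MIS. arXiv:2604.01462.

Fleischmann, B. (1990) The discrete lot-sizing and scheduling problem. *European Journal of Operational Research*, **44**, 337–348.

Karmarkar, U.S., Kekre, S. and Kekre, S. (1987) The dynamic lot-sizing problem with startup and reservation costs. *Operations Research*, **35**, 389–398.

Levi, R., Pál, M., Roundy, R.O. and Shmoys, D.B. (2007) Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research*, **32**, 284–302.

Levi, R., Roundy, R.O., Shmoys, D.B. and Truong, V.A. (2008) Approximation algorithms for capacitated stochastic inventory control models. *Operations Research*, **56**, 1184–1199.

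Levi, R. and Shi, C. (2013) Approximation algorithms for the stochastic lot-sizing problem with order lead times. *Operations Research*, **61**, 593–602.

Nguyen, H.N. and Onak, K. (2008) Constant-time approximation algorithms via local improvements. *Proceedings of FOCS*, 327–336.

Shi, C., Zhang, H., Chao, X. and Levi, R. (2014) Approximation algorithms for capacitated stochastic inventory systems with setup costs. *Naval Research Logistics*, **61**, 304–319.

Swamy, C. and Shmoys, D.B. (2012) Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, **41**, 975–1004.

Toy, A.Ö. and Berk, E. (2006) Dynamic lot sizing problem for a warm/cold process. *IIE Transactions*, **38**, 1027–1044.

Toy, A.Ö. and Berk, E. (2013) Dynamic lot sizing for a warm/cold process: heuristics and insights. *International Journal of Production Economics*, **145**, 53–66.

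Yao, A.C. (1977) Probabilistic computations: toward a unified measure of complexity. *Proceedings of FOCS*, 222–227.

Yoshida, Y., Yamamoto, M. and Ito, H. (2009) An improved constant-time approximation algorithm for maximum matchings. *Proceedings of STOC*, 225–234.

Zhang, J. and Jaillet, P. (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

## Appendices

### Appendix A: Instances that defeat forecasts

Consider the words of lengths $1,\dots,d$ over $\{1,\dots,2d\}$. There are $J\le2(2d)^d$ of them. Number them $1,\dots,J$ so that each word follows all its extensions, and any other two words are ordered by their first differing letter. Word number $r$ has *size* $d^r$. Set $K=1$, $\gamma=\omega=c_t=0$, and

$$h=\frac1{Jd^J},\qquad Q=\frac2h,\qquad R=2Q,\qquad N=2Jd^{J+1},\qquad b=2N.$$

Divide the horizon into *sweeps* of $J$ periods, and assign the $r$th period of each sweep to word $r$. In a period whose word has size $z$, demand is $Q+z$ with probability $1/(dbz)$, which we call a *surge*, and is $Q$ otherwise. Demands are independent. With probability at least $1/2$ there is no surge at all.

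There is one instance for each word $(j_1,\dots,j_d)$. Let $z_i$ be the size of its prefix of length $i$. The horizon begins with $d$ consecutive *rounds*. Round $i$ consists of one *active* sweep followed by $1/(hz_i)+J$ further periods. Each round is a whole number of sweeps, and together the rounds occupy at most $N/2$ periods.

In the active sweep of round $i$, the periods of the words $(j_1,\dots,j_{i-1},j)$ with $j\le j_i$ are *blind*: their demand is revealed just after production. Every other demand is revealed at the start of its own period. No other information arrives.

### Appendix B: Generating proposals with the simulator

For a slot $(\sigma,t)$, generate candidates at rate $\beta$ for each pattern with $t_3=t$. Draw each $p_i$ from $\nu_{t_i}(\cdot\mid\sigma)$, by simulating a scenario and choosing one of its $n$ targets uniformly. Discard the candidate unless it is a conflict.

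For a target $p$, generate candidates at rate 1 for each pattern and each target position $i$ in it. Put $p_i=p$, draw the base $\sigma$ from $P_{t_i}(\cdot\mid\sigma_p)$, and draw the other targets as above. Again discard non-conflicts. This gives the required rates because

$$P(\sigma)\,\nu_t(p\mid\sigma)=w_p\,P_t(\sigma\mid\sigma_p).$$

A target has total candidate rate at most $3G$. The slots of one scenario together have rate at most $\beta G$. Every list that occurs therefore has rate at most $\Delta=(9+\beta)G$. Apart from its recursive calls, a call takes expected time polynomial in $N$, $n$ and $\Delta\Theta$.

### Appendix C: Proofs

**Proof of Proposition 1.** A series on periods $i,\dots,j$ has setup cost

$$K+\sum_{t=i}^{j-1}\big[\gamma x_t+(\gamma+\omega)(R_t-x_t)\big]=\sum_{t=i}^j(\varphi_t+\gamma x_t)-\gamma x_j .$$

This cost is at least $K$, so $\gamma x_j\le k$ is at most $k/K$ times it. Summing over series gives $\sum_t\varphi_t\le(1+k/K)(\text{setup costs})-\gamma X_N$. Now use (1). ∎

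**Proof of Lemma 1.** Suppose that all targets of the conflict are met. The policy has the same $X_{t_i}$ in $\sigma$ as in $\sigma_{p_i}$, so its plan in $\sigma$ respects all the levels involved. This is impossible for a direct conflict.

For a setup conflict it gives $X_{t_1}<X_{t_2}$, so some series contains a period in $(t_1,t_2]$. If that series ends by $t_3$, its last period lies in the window and has $\varphi_t=K$. Otherwise $t_3<N$, and every period in $(t_2,t_3]$ is a non-final period of the series. Then

$$Q_{t_2,t_3}\le X_{t_3}-X_{t_2}<L(t_2,t_3).$$

Hence $W$ is finite and $X_{t_3}-X_{t_2}<R_{t_2,t_3}-W$. The sum of $\varphi_t$ over $(t_2,t_3]$ therefore exceeds $(\gamma+\omega)W=K$. ∎

**Proof of Theorem 1.** While a run is open, $X_{t-1}\ge X_\tau+R_{\tau,t-1}-W$. Every term of (3) is therefore at most $X_{t-1}+R_t$, and feasibility follows.

(i) Consider a run on $\tau,\dots,\tau'$, where $\tau'=N$ if it never closes. Its first two periods have setup costs of at most $2K$ in total. Each period $t$ with $\tau<t<\tau'$ has $x_t\ge Q_t$, so the setup in $t+1$ costs at most $\gamma x_t+(\gamma+\omega)(R_t-x_t)$. These periods leave at most $W$ units of capacity unused. Their second terms thus sum to at most $K$.

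(ii) In each case of the rule,

$$\min\{\ell_t,X_{t-1}+R_t\}\le X_t\le\max\{u_t,X_{t-1}\}.$$

For a missed ceiling, take the first $t$ with $X_t>z_t(p)$. Then $t\ge1$ and $X_t>X_{t-1}$, so $u_t\ge X_t>z_t(p)$. For a missed floor, take the first $t$ with $X_t<z_t(p)$. Since $z_0(p)\le0$, we have $t\ge1$ and $X_{t-1}+R_t\ge z_t(p)>X_t$. Hence $\ell_t\le X_t<z_t(p)$.

(iii) Let $t_1$ be the closing period of the previous run, or $0$ for the first run. Let $t_3$ be the closing period of this run, or $N+1$ if there is none. The windows are disjoint, and

$$\ell_\tau\ge X_\tau>X_{\tau-1}=X_{t_1}\ge u_{t_1}.$$

If $t_3=N+1$, take $t_2=\tau$. Otherwise put $\hat X_\tau=X_\tau$. We claim that each $t\in[\tau,t_3]$ has an $s\in[\tau,t]$ with

$$\ell_s\ge X_\tau\qquad\text{and}\qquad\hat X_t\le\ell_s+L(s,t).$$

For $t=\tau$, take $s=\tau$. For $t>\tau$, consider which term attains the maximum in (3). For the first term, keep the $s$ of period $t-1$ and use $L(s,t-1)+Q_t\le L(s,t)$. For the second, take $s=\tau$. For the third, take $s=t$. This proves the claim.

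Let $t_2$ be the value of $s$ for $t=t_3$. Since $\hat X_{t_3}>u_{t_3}\ge\ell_{t_3}$, we have $t_2<t_3$, and both required inequalities hold. ∎

**Proof of Theorem 2.** Prices are bounded, so the rule switches finitely often. Along any path,

$$\sum_tH_t(X_t)=\int\alpha\,dX,\qquad\sum_tB_t(X_t)=\int\zeta\,dU,$$

where each instant uses the price of its period. Let $\bar\alpha,\bar\zeta$ be the conditionally expected prices. Let $y_i\le K$ be the amount accumulated in the $i$th idle stretch of the rule.

Every production stretch follows an idle stretch with $y_i=K$ and itself accumulates at most $K$. A cold setup in period $t$ requires a production stretch to begin in the time interval $(t-2,t)$, so each stretch causes at most two. A warm setup in period $t$ costs $\gamma x_{t-1}$. By (1), the expected cost is at most $EC_0+4E\sum_iy_i$.

Interpolate an optimal policy $X^*$ by producing first and idling afterwards in each period. Since $Q=R$, each of its series becomes an uninterrupted production interval. If $X^*\ge X$ while the rule is producing, the optimal policy reached the same output level no later. If $X^*\le X$ while the rule is idle, the same holds for the level of unused capacity. Both prices are non-negative and non-increasing in $t$. Within a period, both paths are determined by the history. Therefore

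$$E\Big[\int\mathbf 1\{X^*\ge X\}\,\bar\alpha\,dX+\int\mathbf 1\{X^*\le X\}\,\bar\zeta\,dU\Big]\le E\sum_t[H_t(X^*_t)+B_t(X_t^*)].\tag{4}$$

Classify idle stretch $i$ by the first case that applies.

- *$X^*\le X$ at its end.* The inequality then holds throughout the stretch, and $y_i$ is counted in the second integral.
- *$i\ge2$ and $X^*\ge X$ at its start.* The inequality then holds throughout the preceding production stretch, which contributes $K$ to the first integral.
- *Otherwise.* Then $X^*>X$ at the end, and either $i=1$ or $X^*<X$ at the start. The optimal policy produces during the stretch.

Between two stretches of the third kind, $X^*-X$ passes from positive to negative, so the optimal policy idles. Such stretches therefore meet distinct optimal series, each of which contributes $K$ to $\sum_t\varphi_t$. By (4) and Proposition 1, $E\sum_iy_i\le Z$. Finally, $EC_0+4Z\le4(1+k/K)\,\mathrm{OPT}$. ∎

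**Proof of Lemma 2.** Even without early stopping, the expected number of calls at depth $j$ is at most $(\Delta\theta)^j/j!$, by Appendix B. The recursion thus has finite expected size.

Let $q(r,A')$ be the total rate at which $r$ proposes $A'$. Mark each proposal with the outcome of its own independent test. The passing proposals of $r$ form a Poisson process with intensity $g_r(\theta)=\sum_{A'}q(r,A')a_{A'}(\theta)$, independently for different entries of a list. Hence

$$a_A=\prod_{r\in A}a_r,\qquad a_r(\theta)=\exp\Big(-\int_0^\theta g_r\Big).\tag{5}$$

These functions are positive and non-increasing. They solve a finite polynomial system of differential equations, so they are smooth.

(i) For a target $p$, the definition of its proposals gives

$$\rho_p=w_pa_pg_p=-w_pa_p'.\tag{6}$$

Integrate over $[0,\Theta]$.

(ii) Write $f_e=\lambda_ea_e$, and let $\mathcal C$ be the set of conflicts containing the slot $r=(\sigma,t)$. If $e,e'\in\mathcal C$ and $t_3(e')\le t_3(e)$, then $t\le t_3(e')\le t_3(e)$. The last slot of $e'$ therefore belongs to $e$. By (5),

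$$f_e'\le-\frac{\beta}{P(\sigma)}\,f_e\sum_{e'\in\mathcal C:\ t_3(e')\le t_3(e)}f_{e'} .$$

Sum over $e\in\mathcal C$. Every pair of conflicts occurs in at least one order, so $\rho_r'\le-\beta\rho_r^2/(2P(\sigma))$. If $\mathcal C$ is non-empty, $1/\rho_r$ starts at no less than $1/(GP(\sigma))$ and grows at rate at least $\beta/(2P(\sigma))$. This proves (ii).

(iii) Integrating (ii), and using $1+\beta G\Theta/2=e^\Lambda$, gives

$$\sum_{e\ni(\sigma,t)}m_e\le\frac{2\Lambda}\beta P(\sigma)=KP(\sigma).$$

Apply Lemma 1 to an optimal policy, weight each conflict by $m_e$, and use (i) and the last inequality. The result is

$$m\le\sum_{p\text{ missed}}w_p+\sum_{\sigma,t}P(\sigma)\varphi_t(\sigma).$$

By (2) and Proposition 1, the right side is at most $Z$. ∎

**Proof of Lemma 3.** Let $T_A(\theta)$ be the expected number of calls in Test$(A,\theta)$. Put

$$\kappa_r=\sum_{A'}q(r,A')T_{A'},\qquad\kappa_A=\sum_{r\in A}\kappa_r.$$

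A proposal at time $\theta$ is examined exactly when no earlier proposal has passed. This event has probability $a_A(\theta)$ and is independent of that proposal's own recursion. Thus $T_A(0)=1$ and

$$T_A'=a_A\kappa_A,\qquad\kappa_r'=\sum_{A'}q(r,A')a_{A'}\kappa_{A'}.$$

For a target $p$ this yields

$$w_pa_p\kappa_p'\le\sum_{e\ni p}\lambda_ea_e\kappa_e.\tag{7}$$

Consider the potential $\Psi=\sum_e\lambda_ea_e\kappa_e$. By (5),

$$\Psi'=-\sum_e\lambda_ea_e\kappa_e\sum_{r\in e}g_r+\sum_r\rho_r\kappa_r'.$$

By (6) and (7), a target contributes at most $g_p\sum_{e\ni p}\lambda_ea_e\kappa_e$ to the last sum. These contributions are cancelled by the negative term.

Each setup conflict is proposed by exactly one slot. By Lemma 2(ii), the slots therefore contribute at most $\beta G\Psi/(1+\beta G\theta/2)$ in total. Since $\Psi(0)\le G\Delta$, integration gives

$$\Psi(\theta)\le G\Delta(1+\beta G\theta/2)^2\le G\Delta e^{2\Lambda}\qquad(0\le\theta\le\Theta).$$

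Now let $T=\sum_pw_pT_p$. We have $T(0)=1$ and $T'(0)\le3G$. As $a_p$ is non-increasing and a conflict has at most three targets, (7) gives

$$T''\le\sum_pw_pa_p\kappa_p'\le3\Psi .$$

Integrating twice proves the lemma. ∎

**Proof of Theorem 3.** Scale costs so that $\Gamma=1$, and evaluate all $a_r$ at $\Theta$. Let $\sigma$ be the true scenario. The *mass* of a set of targets in period $t$ is the sum of $\nu_t(p\mid\sigma)a_p$ over the set. It is the probability that one draw lies in the set and is retained.

*Step 1: the corridor is almost always usable.* Call a finite $\ell_t$ *thin* if the floors with $z_t(p)\ge\ell_t$ have mass below $\eta$. Call a finite $u_t$ thin if the ceilings with $z_t(p)\le u_t$ have mass below $\eta$. The floors whose level would be thin have total mass below $\eta$, and so do the corresponding ceilings. Some end of some corridor is therefore thin with probability at most $2NM\eta$.

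Suppose that no end is thin and $\ell_t>u_t$. Every ceiling at or below $u_t$ then forms a direct conflict with every floor at or above $\ell_t$. The conflicts with base $\sigma$ consequently satisfy $\sum\lambda_ea_e\ge\eta^2P(\sigma)$.

Every conflict contains a target, so Lemma 2(i) gives $m\le1$. Since $a_e$ is non-increasing, the sum of $\lambda_ea_e$ over all conflicts is at most $m/\Theta\le1/\Theta$. The scenarios just described thus have total probability at most $1/(\eta^2\Theta)$. Using $K\ge\eta$ and $e^\Lambda-1\ge\Lambda e^{\Lambda/2}$, we have

$$\Theta=\frac{K(e^\Lambda-1)}{G\Lambda}\ge\frac{\eta}{G}\Big(\frac G{\eta^3}\Big)^6\ge\eta^{-3}.$$

Let $\mathcal G$ be the event that no end is thin and $\ell_t\le u_t$ for all $t$. Its complement has probability at most $(2NM+1)\eta$. No plan costs more than $N+1$, so the complement contributes at most $\delta/2$ to the expected cost.

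*Step 2: missed targets.* Call a floor *exposed* at $t$ if $z_t(p)>\ell_t$, and a ceiling exposed if $z_t(p)<u_t$. The expected mass of exposed floors is the probability that an extra draw is a retained floor with a level strictly above those of all other retained floors. By symmetry, this is at most $1/(M+1)$. The same holds for ceilings.

On $\mathcal G$, Theorem 1(ii) bounds the number $v$ of missed targets by

$$\frac vn\le\frac1n\sum_{p:\ \sigma_p=\sigma}\Big[(1-a_p)+a_p\sum_t\mathbf 1\{p\text{ exposed at }t\}\Big].$$

The first part has expectation $\sum_pw_p(1-a_p)\le3m$, by Lemma 2(i). Given the history at $t$, the true scenario is independent of the draws of that period. The term for period $t$ therefore has the same expectation as the exposed mass, which is at most $2/M$. By (2),

$$E\Big[\mathbf 1_{\mathcal G}\sum_t\big(H_t(X_t)+B_t(X_t)\big)\Big]\le3m+\frac{2N}M+\frac{2N}n\le3m+\frac\delta2.\tag{8}$$

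*Step 3: the number of runs.* On $\mathcal G$, take the periods $t_1,t_2,t_3$ of a run from Theorem 1(iii), with window $I$. Choose any ceiling at or below $u_{t_1}$, any floor at or above $\ell_{t_2}$, and any ceiling at or below $u_{t_3}$, omitting ceilings at $0$ and $N+1$. Each such choice, among the targets compatible with the respective histories, is a setup conflict with base $\sigma$. Each of the sets has mass at least $\eta$. By Lemma 2(ii),

$$P(\sigma)\,\eta^3\prod_{t\in I}a_{(\sigma,t)}\le\rho_{(\sigma,t_3)}(\Theta)\le GP(\sigma)e^{-\Lambda}.$$

It follows that

$$-\sum_{t\in I}\ln a_{(\sigma,t)}\ge\Lambda-\ln(G/\eta^3)=(1-\varepsilon/12)\Lambda .$$

On the other hand, (5) gives

$$-\sum_{t=1}^{N+1}\ln a_{(\sigma,t)}\le\frac\beta{P(\sigma)}\sum_{e\text{ with base }\sigma}m_e .$$

The windows of different runs are disjoint. Averaging over $\sigma$ therefore gives

$$E[\mathbf 1_{\mathcal G}\cdot\text{number of runs}]\le\frac{2m}{(1-\varepsilon/12)K}.\tag{9}$$

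*Step 4: cost and running time.* Combine (1), Theorem 1(i), (8), (9) and Step 1. The expected cost is at most

$$EC_0+\Big(3+\frac6{1-\varepsilon/12}\Big)m+\delta\le EC_0+(9+\varepsilon)Z+\delta,$$

where we used Lemma 2(iii). The cost bound follows from the definition of $Z$.

The policy makes $NM$ initial calls to Test. Averaged over the true scenario, each tested target has law $w$. Every call uses fresh randomness, so Lemma 3 and Appendix B bound the expected work by a polynomial in $N$, $M$, $\beta$, $\Theta$ and $e^\Lambda$. In the original cost units this is $(2N\Gamma/\delta)^{O(1/\varepsilon)}$. ∎

**Proof of Theorem 4.** Use the instances of Appendix A, for which $\ln\ln N=O(d\ln d)$. Let $V_t=X_t-S_{t-1}-Q$, the net stock left at the end of period $t$ if it has no surge.

*The optimum is at most 6.* Put $z^*=z_d/d$. During the rounds, keep $V_t$ equal to $z^*$ plus any announced surge in period $t$. Afterwards keep it equal to the announced surge alone. This is feasible, and production falls below $Q$ at most once, in the first period after the rounds. Setups cost at most 2.

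Round $i$ has at most $3/(hz_i)$ periods, and $z_i\ge dz^*$. Holding costs are therefore at most 3 in total. By the order of the words, every blind period with $j<j_i$ has size at most $z^*$. A shortage can thus occur only in the $d$ blind periods with $j=j_i$. It is cleared in the next period, so each of these periods has expected backlog cost at most $1/d$. Hence $\mathrm{OPT}\le6$.

*Every forecast-based rule pays at least $d/8$ on average.* Following Yao (1977), choose the instance uniformly and fix the random bits of the rule. Condition on $j_1,\dots,j_{i-1}$, which determine the start of round $i$. For $j\le d$, let $t$ be the period of the word $(j_1,\dots,j_{i-1},j)$ in the active sweep of that round, and let $z$ be its size.

If there is no surge before $t$, all instances with $j_i\ge j$ supply the same forecasts up to $t$. The rule chooses the same $V_t$ in all of them. There are two cases.

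If $V_t<z/2$, consider the event that $j_i\ge j$ and the first surge occurs at $t$. It has probability at least $\frac12\cdot\frac12\cdot\frac1{dbz}$, and the backlog cost in period $t$ is at least $bz/2$. This contributes at least $1/(8d)$.

If $V_t\ge z/2$, consider the event that $j_i=j$ and no surge ever occurs. It has probability at least $1/(4d)$. If production is at least $Q$ in each of the next $1/(hz)$ periods, holding costs in them are at least $1/2$. Otherwise $x_s<Q$ in one of these periods. Then either $x_{s+1}>0$, which costs a cold setup, or $V_{s+1}=V_s-Q$. In the latter case one of $|V_s|,|V_{s+1}|$ is at least $Q/2$, which costs at least $hQ/2=1$. All these periods lie in round $i$, and the contribution is again at least $1/(8d)$.

Contributions of the first kind arise in distinct periods of paths with a surge. Those of the second kind arise on the surge-free path, in distinct rounds or for distinct values of $j_i$. They can therefore be added. Summing over $j\le d$ and $i\le d$ gives $d/8$. After averaging over the random bits, some instance has expected cost at least $d/8\ge(d/48)\,\mathrm{OPT}$. ∎
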